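\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\title{A short proof of Lyapunov stability for a controlled elastic beam with a tip mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Zuyev's stabilization theorem for the linearized
spatial oscillations of an Euler-Bernoulli beam with a tip mass. Once the
static moment of gravity is subtracted from the bending moment, the Lyapunov
functional becomes a sum of squares and the closed-loop operator can be inverted
by successive substitution. Well-posedness, Lyapunov stability, and the
localization of limit sets follow, provided that the angle gain exceeds an
explicit constant and the other two feedback parameters are positive. Under the
same assumptions, all semitrajectories are precompact.
\end{abstract}

\section{Introduction}

A flexible robot arm is commonly stabilized by choosing a feedback along which
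an energy-like functional decreases. The closed loop is then studied by
semigroup methods~\cite{LGM,ZuBook}. In~\cite{Zu}, Zuyev designed such a feedback
for the linearized model of a one-link manipulator that carries a payload and
moves in space under gravity. Theorem~1 of~\cite{Zu} asserts that, when two of
the feedback parameters are large enough, the closed loop is well-posed and
Lyapunov stable, and the angular velocity vanishes on the limit set of each
precompact semitrajectory.

The only proof of this theorem known to us is the original one. It
differentiates a quadratic functional $V$ and bounds $V$ from both sides by a
chain of Young, Cauchy-Schwarz, and Friedrichs inequalities with an auxiliary
parameter. It then invokes the Lumer-Phillips theorem and the invariance
principle. The range condition of the Lumer-Phillips theorem is not checked
there. For a different model, a simply supported uniform beam with an attached
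mass, Kalosha and Zuyev~\cite{KZ} verified the range condition and
precompactness by computing the resolvent and expanding the resulting
determinants.

Our aim is to derive the whole theorem from one substitution and Green's formula.
We replace the deflection by the difference between the bending moment and its
static value. Then $V$ is a weighted sum of squares, so the chain of
inequalities is not needed. Moreover, the closed-loop equations become
triangular, so the range condition can be read off without solving a resolvent
equation or evaluating a determinant. The argument covers a larger set of
feedback parameters than~\cite{Zu}. It also yields the precompactness of
semitrajectories, which was left open there.

The feedback, the functional $V$ (with the velocity combinations occurring in
it), and the use of the Lumer-Phillips theorem are taken from~\cite{Zu}. Bending
moment and velocity are the usual variables in the port-Hamiltonian treatment of
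beams, see~\cite{Augner}. Inverting the generator is a standard device
(cf.~\cite{LGM,KZ}). The short arguments on limit sets and precompactness, which
we give in full, go back to LaSalle~\cite{LaSalle} and to Dafermos and
Slemrod~\cite{DS}. What we add is the choice of variables that makes these tools
apply directly.

\section{Equations of Motion}

After linearization about an equilibrium, the turning and raising motions of the
manipulator decouple~\cite{Zu}. Each is governed by a system of the form
\begin{equation}
\begin{gathered}
\ddot\phi=u,\qquad
\ddot\eta+\frac1\rho(c\eta'')''=\gamma\phi+\psi u,\quad x\in(0,l),\\
\eta=\eta'=0\quad\mbox{at } x=0,\\
\ddot\eta-\frac1m(c\eta'')'=\gamma\phi+\psi u,\qquad
\ddot\eta'+\frac cJ\,\eta''=\psi'u\quad\mbox{at } x=l.
\end{gathered}
\label{pde}
\end{equation}
Here $\eta(x,t)$ and $\phi(t)$ are the deviations of the deflection and of the
joint angle from equilibrium, and the angular acceleration $u$ is the control.
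Dots and primes stand for $\partial/\partial t$ and $\partial/\partial x$. The
beam has length $l$, linear density $\rho(x)$, and bending stiffness $c(x)$. The
payload has mass $m$ and moment of inertia $J$. Let $\varphi_R^0$ be the
equilibrium raising angle, $z_0(x)$ the equilibrium deflection, $R$ the platform
radius, and $g$ the acceleration of gravity. Then
$\psi=x\cos\varphi_R^0-z_0\sin\varphi_R^0-R$, $\gamma=0$ for turning, and
$\psi=-x$, $\gamma=g\sin\varphi_R^0$ for raising.

Throughout the paper we assume only that $l,m,J>0$, $\gamma\in\mathbb R$,
$c,\psi\in C^2[0,l]$, $c>0$, and that $\rho$ is measurable and lies between two
positive constants.

\section{Main Results}

Let $X$ be the real Hilbert space of vectors $\xi=(\eta,\zeta,\phi,\omega,p,q)$
in $H^2(0,l)\times L_2(0,l)\times\mathbb R^4$ with $\eta(0)=\eta'(0)=0$, normed by
$$
\|\xi\|_X^2=\int_0^l({\eta''}^2+\zeta^2)\,dx+\phi^2+\omega^2+p^2+q^2 .
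$$
The abstract form of~(\ref{pde}) is $\dot\xi=A\xi+Bu$, where
\begin{equation}
\begin{gathered}
A\xi=\Bigl(\zeta,\;\gamma\phi-\frac{(c\eta'')''}{\rho},\;\omega,\;0,\;
\gamma\phi+\frac{(c\eta'')'(l)}{m},\;-\frac{(c\eta'')(l)}{J}\Bigr),\\
B=\bigl(0,\;\psi,\;0,\;1,\;\psi(l),\;\psi'(l)\bigr),
\end{gathered}
\label{AB}
\end{equation}
$$
D(A)=\left\{\xi\in X:\
\begin{array}{l}
\eta\in H^4(0,l),\quad \zeta\in H^2(0,l),\\
\zeta(0)=\zeta'(0)=0,\quad p=\zeta(l),\quad q=\zeta'(l)
\end{array}\right\}.
$$
The feedback of~\cite{Zu} is
\begin{multline}
u(\xi)=-\frac1\beta\Bigl\{k\omega+
\Bigl(\alpha-\gamma\Bigl(\int_0^l\rho\psi\,dx+m\psi(l)\Bigr)\Bigr)\phi
+\int_0^lc\eta''\psi''dx\\
+\bigl(c\eta''\psi'-(c\eta'')'\psi\bigr)\Big|_{x=0}
-\gamma\Bigl(\int_0^l\rho\eta\,dx+m\eta(l)\Bigr)\Bigr\}.
\label{u}
\end{multline}
We put $\tilde A\xi=A\xi+Bu(\xi)$ on $D(\tilde A)=D(A)$, and we define
$$
\mu(x)=\gamma\Bigl(m(l-x)+\int_x^l(s-x)\rho(s)\,ds\Bigr),\qquad
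\alpha_0=\int_0^l\frac{\mu^2}{c}\,dx .
$$
Thus $\mu\phi$ is the bending moment of the beam held at rest at the angle
$\phi$. Note that $\mu\in H^2(0,l)$ and
\begin{equation}
\mu''=\gamma\rho,\qquad \mu(l)=0,\qquad \mu'(l)=-\gamma m .
\label{mu}
\end{equation}

We use the Lumer-Phillips theorem in the following
form~\cite[Chap.~1, Theorems~4.3, 4.5, 4.6]{Pazy}: {\em if a linear operator $T$
in a Hilbert space satisfies $\langle T\xi,\xi\rangle\le0$ on $D(T)$, and
$\lambda I-T$ is onto for some $\lambda>0$, then $D(T)$ is dense and $T$
generates a $C_0$ semigroup of contractions.}

The next statement is Theorem~1 of~\cite{Zu}, with ``$\alpha$ and $\beta$ large
enough'' replaced by an explicit condition.

\medskip
{\bf Theorem~1.} {\em Let $\alpha>\alpha_0$, $\beta>0$, and $k>0$. Then
$\tilde A$ generates a $C_0$ semigroup $\{S(t)\}_{t\ge0}$ on $X$, so the problem
$$
\dot\xi=A\xi+Bu(\xi),\qquad \xi(0)=\xi_0\in X,
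$$
is well-posed, with the mild solution $\xi(t)=S(t)\xi_0$. The equilibrium
$\xi=0$ is stable: for each $\varepsilon>0$ there is a $\delta>0$ such that
$\|\xi_0\|_X<\delta$ implies $\|\xi(t)\|_X<\varepsilon$ for all $t\ge0$.

If $\{\xi(t)\}_{t\ge0}$ is precompact, then the set $\Omega$ of its limit points
as $t\to+\infty$ is non-empty, lies in $Z_0=\{\xi\in X:\omega=0\}$, and satisfies
$S(t)\Omega=\Omega$ for all $t\ge0$.}

\medskip
{\em Proof.} {\em 1. Substitution.} Put $a=\alpha-\alpha_0>0$ and
$$
M=c\eta''-\mu\phi,\quad v=\zeta-\psi\omega,\quad
P=p-\psi(l)\omega,\quad Q=q-\psi'(l)\omega .
$$
The map $\xi\mapsto(M,v,\phi,\omega,P,Q)$ is an isomorphism of $X$ onto
$L_2\times L_2\times\mathbb R^4$, since $\eta$ is recovered from
$\eta''=(M+\mu\phi)/c$. Hence
\begin{equation}
\|\xi\|^2=\Bigl(\int_0^l\rho v^2dx+mP^2+JQ^2\Bigr)
+\Bigl(\int_0^l\frac{M^2}{c}\,dx+a\phi^2+\beta\omega^2\Bigr)
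\label{norm}
\end{equation}
defines a Hilbert norm equivalent to $\|\cdot\|_X$. We denote its inner product
by $\langle\cdot,\cdot\rangle$. As $c,1/c,\psi\in C^2$ and $\mu\in H^2$, the
inclusion $\xi\in D(A)$ means exactly that
\begin{equation}
M,\zeta\in H^2,\quad \zeta(0)=\zeta'(0)=0,\quad P=v(l),\quad Q=v'(l).
\label{dom}
\end{equation}

For $f,h\in H^2$, let $[f,h]$ be the common value of the two sides of Green's
formula:
\begin{equation}
[f,h]=\int_0^lfh''dx+(fh'-f'h)(0)=\int_0^lf''h\,dx+(fh'-f'h)(l).
\label{green}
\end{equation}
By~(\ref{mu}), $[\mu,h]=\gamma\bigl(\int_0^l\rho h\,dx+mh(l)\bigr)$. So the
feedback~(\ref{u}) reads $-\beta u=k\omega+\alpha\phi+[M,\psi]-[\mu,\eta]$, where
$$
[\mu,\eta]=\int_0^l\mu\eta''dx=\alpha_0\phi+\int_0^l\frac{\mu M}{c}\,dx .
$$
For $\xi\in D(A)$, let dotted letters denote the new coordinates of the vector
$\tilde A\xi$. By~(\ref{AB}) and~(\ref{mu}), they are given by
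\begin{subequations}\label{sys}
\begin{align}
\dot\phi&=\omega,\label{s1}\\
\dot M&=c\zeta''-\mu\omega,\label{s2}\\
\rho\dot v&=-M'',\qquad m\dot P=M'(l),\qquad J\dot Q=-M(l),\label{s3}\\
\beta\dot\omega&=-a\phi-k\omega-[M,\psi]+\int_0^l\frac{\mu M}{c}\,dx.\label{s4}
\end{align}
\end{subequations}

{\em 2. Dissipativity.} By~(\ref{dom})--(\ref{sys}), the two brackets
in~(\ref{norm}) contribute to $\langle\tilde A\xi,\xi\rangle$ the amounts
\begin{align*}
\int_0^l\rho v\dot v\,dx+mP\dot P+JQ\dot Q&=-[M,v],\\
\int_0^l\frac{M\dot M}{c}\,dx+a\phi\dot\phi+\beta\omega\dot\omega
&=[M,\zeta]-\omega[M,\psi]-k\omega^2 .
\end{align*}
Since $v=\zeta-\psi\omega$, their sum is
\begin{equation}
\langle\tilde A\xi,\xi\rangle=-k\omega^2 .
\label{diss}
\end{equation}

{\em 3. Well-posedness and stability.} Prescribe the left-hand sides
of~(\ref{sys}) arbitrarily in $L_2\times L_2\times\mathbb R^4$, and look for
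$\xi$ satisfying~(\ref{dom}). Each line determines one new unknown.
Equation~(\ref{s1}) gives $\omega$. Equation~(\ref{s2}), integrated twice from
$x=0$, gives $\zeta\in H^2$, and with it $v$, $P$, $Q$. Equations~(\ref{s3}),
integrated twice from $x=l$, give $M\in H^2$. Finally,~(\ref{s4}) gives $\phi$,
because $a\ne0$. All these operations are linear and bounded, so $\tilde A$ has a
bounded inverse defined on all of $X$.

Consequently, $\lambda I-\tilde A=(\lambda\tilde A^{-1}-I)\tilde A$ is onto for
$0<\lambda<1/\|\tilde A^{-1}\|$. By~(\ref{diss}) and the Lumer-Phillips theorem,
$D(A)$ is dense and $\tilde A$ generates a semigroup $S(t)$ of contractions in
the norm $\|\cdot\|$. Stability follows from the equivalence of the two norms.

{\em 4. Limit points.} Integrating~(\ref{diss}) gives
\begin{equation}
\|\xi(t)\|^2+2k\int_0^t\omega^2(s)\,ds=\|\xi_0\|^2
\label{energy}
\end{equation}
for $\xi_0\in D(A)$, and then by density for every $\xi_0\in X$. So $\|\xi(t)\|$
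converges, and all points of $\Omega$ have the same norm. Let
$\xi^*=\lim\xi(t_n)$ with $t_n\to+\infty$. Then
$S(t)\xi^*=\lim\xi(t_n+t)\in\Omega$, so the solution starting at $\xi^*$ has
constant norm. By~(\ref{energy}), its continuous component $\omega$ vanishes
identically. In particular, $\xi^*\in Z_0$.

If the semitrajectory is precompact, then $\Omega\ne\emptyset$, and a
subsequence of $\xi(t_n-t)$ converges to a point of $\Omega$ that $S(t)$ maps to
$\xi^*$. Hence $S(t)\Omega=\Omega$.~$\square$

\medskip
The proof also shows that the precompactness hypothesis always holds.

\medskip
{\bf Corollary.} {\em If $\alpha>\alpha_0$, $\beta>0$, and $k>0$, then for every
$\xi_0\in X$ the semitrajectory $\{S(t)\xi_0\}_{t\ge0}$ is precompact, and
$\omega(t)\to0$ as $t\to+\infty$.}

\medskip
{\em Proof.} Step~3 bounds $M$ and $v$ in $H^2$ by a multiple of
$\|\tilde A\xi\|$. The embedding $H^2(0,l)\subset L_2(0,l)$ is compact, so
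$\tilde A^{-1}$ is compact. For $\xi_0\in D(A)$, the semitrajectory
$S(t)\xi_0=\tilde A^{-1}S(t)\tilde A\xi_0$ is therefore precompact. By density
and contractivity, any semitrajectory is a uniform limit of such ones, hence
totally bounded. Since all its limit points lie in $Z_0$, we get
$\omega(t)\to0$.~$\square$

\medskip
{\bf Remark.} Expanding $M^2$ gives
$$
\int_0^l\frac{M^2}{c}\,dx+a\phi^2=\int_0^lc\,{\eta''}^2dx+\alpha\phi^2
-2\gamma\phi\Bigl(\int_0^l\rho\eta\,dx+m\eta(l)\Bigr),
$$
so the right-hand side of~(\ref{norm}) is the functional $2V$ of~\cite{Zu}. This
identity holds for all $\alpha$ and $\beta$. It shows that $V$ is positive
definite if and only if $\alpha>\alpha_0$ and $\beta>0$. The conditions imposed
in~\cite{Zu} to make $V$ positive definite amount to
$$
\alpha>\frac{\gamma^2l^3}{\min c}\Bigl(m^2+\frac l2\int_0^l\rho^2dx\Bigr),\qquad
\beta>\int_0^l\rho\psi^2dx+m\psi^2(l)+J{\psi'}^2(l).
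$$
Theorem~1 therefore covers all the parameters admitted there. For the turning
motion $\alpha_0=0$, and any positive $\alpha$, $\beta$, $k$ may be used.

\section{Conclusions}

Measuring the bending moment from its static value brings the closed loop to the
form~(\ref{sys}), from which both dissipativity and invertibility are read off.
For $\alpha>\alpha_0$ and $\beta,k>0$, this proves the theorem of~\cite{Zu},
including the range condition, and shows that all semitrajectories are
precompact. As in~\cite{Zu}, asymptotic stability is not asserted. It requires
further hypotheses: when $\psi=0$ and $\gamma=0$, the control does not act on the
beam at all.

\end{document}
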